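\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand\E{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\cA{\mathcal{A}}
\newcommand\cC{\mathcal{C}}
\newcommand\cD{\mathcal{D}}
\newcommand\cF{\mathcal{F}}
\newcommand\cI{\mathcal{I}}
\newcommand\cP{\mathcal{P}}
\newcommand\cR{\mathcal{R}}
\newcommand\bF{\mathbf{F}}
\newcommand\bff{\mathbf{f}}
\newcommand\bZ{\mathbf{Z}}
\newcommand\Var{\mathop{\rm Var}}
\newcommand\Ent{\mathop{\rm Ent}}
\begin{document}

\title{On the joint large deviations of free energies\\
       in mean-field spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that any finite family of free energies computed on the same
sample of a Gaussian mixed $p$-spin model (finitely many $p$, finite spin
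sets) obeys a full large deviation principle at speed $N$, at all
temperatures and fields. Coupled real replicas are allowed when all $p$
are even. The rate function, which need not be convex, is the
$y\to\infty$ limit of a variational problem for two groups of $y$ and
$-y$ replicas. It follows that the two-group partition function has a
thermodynamic limit for all real group sizes. Outside a countable set of
temperatures (respectively fields), the limits $y\to\infty$ and
$N\to\infty$ commute and the internal energy (respectively magnetization)
obeys a large deviation principle, in the spin glass phase as well as
above it.
\end{abstract}

\newpage

\noindent
Most of the theory of mean-field spin glasses concerns typical samples.
The replica method, however, works with moments of the partition
function, and these can be dominated by rare samples when the number of
replicas is not sent to zero. One would like to know how likely it is
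that a sample has a prescribed thermodynamics, different from the typical
one, and how such a sample can be built.

This question is tied to one of the oldest replica constructions. Parisi
and Potters \cite{PP} recovered the Bray--Moore count of metastable
states \cite{BM80} from Monasson's $m$ coupled replicas \cite{MON} by
dividing these, as in \cite{BM78}, into two groups of sizes $y$ and $m-y$
with $y\to\infty$. They left open the physical meaning of this limit.
Rizzo \cite{RIZ} later noticed that the same limit appears when the two
groups are held at slightly different values of a parameter $t$. At
finite $N$,
\begin{equation}\label{E_BASIC}
\lim_{y\to\infty} Z(t+\epsilon/y)^{y}\,Z(t)^{m-y}
 =Z(t)^m\exp\big(\epsilon\,\partial_t\log Z(t)\big),
\end{equation}
so the two-group limit should generate the sample-to-sample large
deviations of thermal averages. He used this for a replica computation of
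the energy deviations in the Sherrington--Kirkpatrick ({\sc sk}) model.
To justify the procedure one needs joint moments of several partition
functions with exponents of both signs. The rigorous results that we know
of concern one free energy at a time. Talagrand \cite{TAL} computed the
growth rate of $\E Z^a$ for $a\ge0$. Upper deviations have since been
obtained for the ground state \cite{CGKLM} and for the maximum of the
{\sc tap} free energy \cite{BOU}, and the prediction of \cite{PR} for
small upper deviations has been confirmed \cite{PEI}. For spherical
ground states see \cite{DZ15,HS}.

This letter gives the full joint large deviation principle ({\sc ldp})
for Gaussian mixed $p$-spin models with finitely many $p$ and finite spin
sets, with no assumption on the temperature or on the pattern of replica
symmetry breaking. The two groups have distinct roles in the proof. The
group of $y$ replicas plants configurations in the sample. The group of
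negative size forces lower deviations, and we show that these are always
achieved by biasing the local fields of finitely many vectors. As
$y\to\infty$ the two effects pin the free energies at any attainable
value, including values that no Legendre transform can reach. We then
justify the use of (\ref{E_BASIC}) in the thermodynamic limit for all but
countably many $t$. We do not reduce our variational problem to the
three-matrix saddle point of \cite{PP}, and we make no claim about the
number of {\sc tap} solutions.

\medskip

Fix $\xi(s)=\sum_{p=2}^Pc_p^2s^p$. For $u\in\R^N$ let
\[
H(u)=\sum_{p}c_pN^{-(p-1)/2}\sum_{i_1,\dots,i_p}
G_{i_1\dots i_p}u_{i_1}\cdots u_{i_p},
\qquad \E H(u)H(u')=N\xi(u\cdot u'/N),
\]
where the couplings $G$ are independent standard Gaussians. The {\sc sk}
model is $\xi(s)=s^2/2$. A \emph{system} consists of a finite set $S$,
functions $u^1,\dots,u^d:S\to[-1,1]$, numbers
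$\beta_1,\dots,\beta_d\ge0$, and a continuous function $\psi$ on the
probability measures on $S$. Its partition function and free energy are
\begin{equation}\label{E_Z}
Z=\sum_{\sigma\in S^N}\exp\Big(\sum_{a=1}^d\beta_aH(u^a(\sigma))
   +N\psi(\mu_\sigma)\Big),\qquad F=\frac1N\log Z .
\end{equation}
Here $u^a(\sigma)=(u^a(\sigma_i))_{i\le N}$ and $\mu_\sigma$ is the
empirical law of the spins. We write $F(K)$ when $H$ is replaced by
another function $K$. The system is \emph{admissible} if $d=1$ or if
$\xi$ is even. Ising spins at any temperature and field give $d=1$.
Replicas coupled through their overlaps give $d>1$.

Fix admissible systems $Z_1,\dots,Z_n$, all built on the same $H$, and
put $\bF=(F_1,\dots,F_n)$ and $\bZ=Z_1\cdots Z_n$. We now describe the
two groups.

The first group is $\bZ^y$, for an integer $y\ge1$. This is again of the
form (\ref{E_Z}), with spin set $A=\prod_jS_j^y$ and with data that we
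call $v^b,\hat\beta_b,\Psi$. For a law $\alpha$ on $A$, with Shannon
entropy $\Ent(\alpha)$, and for $\tau\in A^N$, put
\begin{align*}
\cA_y(\alpha)&=\Ent(\alpha)+\Psi(\alpha)
 +\frac12\sum_{b,b'}\hat\beta_b\hat\beta_{b'}\,
  \xi\big(\alpha(v^bv^{b'})\big),\\
Y_\tau(u)&=N\sum_b\hat\beta_b\,\xi\big(v^b(\tau)\cdot u/N\big).
\end{align*}
The Gaussian shift formula gives, for every Borel set $B$,
\begin{equation}\label{E_PLANT}
\E\big[\bZ^y;\,\bF\in B\big]=\sum_{\tau\in A^N}
 e^{N(\cA_y-\Ent)(\mu_\tau)}\;\Pb\big(\bF(H+Y_\tau)\in B\big).
\end{equation}

For the second group we decompose $H$ along finitely many directions, in
the manner of Bolthausen's conditioning \cite{BOL}. Define $w_\gamma\ge0$
by $\xi'(s_1+\dots+s_r)=\sum_\gamma w_\gamma^2s^\gamma$. Let $\cI_r$ be
the set of multi-indices $\gamma=(\gamma_1,\dots,\gamma_r)$ with
$\gamma_r\ge1$ and $|\gamma|<P$. A \emph{row} of depth $k\ge0$ is
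\[
\omega=(\tau,x_1,g_1,\dots,x_k,g_k),\qquad \tau\in A,\quad
x_r\in\{\pm1\},\quad g_r=(g_\gamma)_{\gamma\in\cI_r}\in\R^{\cI_r}.
\]
An array of $N$ rows has columns $\tau\in A^N$ and $x_r,g_\gamma\in\R^N$.
Suppose first that the columns $x_r$ are orthogonal. Put
$z_r(u)=x_r\cdot u/N$ and $\Pi_ru=\sum_{s\le r}z_s(u)x_s$, and define
\begin{align*}
\Delta_r(u)&=\sum_{\gamma\in\cI_r}w_\gamma\,z(u)^\gamma\;
 g_\gamma\cdot\Big(u-\Pi_ru+\frac{z_r(u)\,x_r}{\sqrt{\gamma_r+1}}\Big),\\
\cR_rK(u)&=K(u)-K(\Pi_ru)-\nabla K(\Pi_ru)\cdot(u-\Pi_ru).
\end{align*}
Thus $\cR_rK$ is the part of a polynomial $K$ of degree at least two in
the coordinates orthogonal to $x_1,\dots,x_r$. If the $x_r$ are not
orthogonal, we use in these formulae their Gram--Schmidt vectors of
length $\sqrt N$, with any fixed rule in case of linear dependence. Our
ansatz for a rare sample is
\begin{equation}\label{E_ANSATZ}
H_\omega=Y_\tau+\sum_{r=1}^k\Delta_r+\cR_kH',
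\end{equation}
where $H'$ is a copy of $H$ independent of the array. For {\sc sk} this
is a finite-rank modification of the coupling matrix.

A \emph{profile} is a law $\pi$ on rows of some depth, with finite second
moments and $\pi(x_rx_s)=\delta_{rs}$. We write $\cA_y(\pi)$ for the
value of $\cA_y$ at the law of $\tau$. The cost of $\pi$ is
\[
\cD(\pi)=\sum_{r=1}^k\E_\pi\,
 D\big(\mathrm{Law}(g_r\mid\tau,x_1,g_1,\dots,g_{r-1},x_r)\,
 \big\|\,\Gamma_r\big)\in[0,\infty],
\]
where $D$ is relative entropy and $\Gamma_r$ is the standard Gaussian law
on $\R^{\cI_r}$.

The typical free energy of (\ref{E_ANSATZ}) is given by a Parisi formula.
Let $\Xi$ be a polynomial on square matrices, $q$ a left-continuous
increasing path of positive semidefinite matrices on $[0,1]$, and
$(s_\sigma,\lambda_\sigma)$ a finite family of vectors and numbers. Let
$\mathfrak R$ be the Ruelle cascade whose overlap $\alpha\wedge\alpha'$
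is uniform on $[0,1]$, and $\zeta$ the centered Gaussian field with
covariance $\nabla\Xi(q(\alpha\wedge\alpha'))$. The Parisi functional is
\begin{align*}
\mathsf P_\Xi(q;s,\lambda)={}&\E\log\int\sum_\sigma
 \exp\Big(\zeta(\alpha)\cdot s_\sigma
 -\tfrac12s_\sigma^T\nabla\Xi(q(1))s_\sigma+\lambda_\sigma\Big)
 d\mathfrak R(\alpha)\\
&+\frac12\int_0^1\big(q\cdot\nabla\Xi(q)-\Xi(q)\big).
\end{align*}
Call a law \emph{rational} if it has finite support and rational weights.
Take one system, a rational profile $\pi$, and a rational law $\nu$ of a
pair $(\omega,\sigma)$ with $\omega\sim\pi$ and $\sigma\in S$. Put
$z^a_r=\nu(x_ru^a)$, $\rho_{ab}=\sum_rz_r^az_r^b$ and
\begin{gather*}
s^a(\omega,\sigma)=u^a(\sigma)-\sum_rz^a_rx_r,\\
\xi_\nu(Q)=\sum_{a,b}\beta_a\beta_b\big[\xi(\rho_{ab}+Q_{ab})
 -\xi(\rho_{ab})-\xi'(\rho_{ab})Q_{ab}\big],\\
\phi(\nu)=\tfrac12\xi_\nu\big(\nu(ss^T)\big)+\inf_{q,\lambda}\Big\{
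 \int\mathsf P_{\xi_\nu}\big(q;s(\omega,\cdot),\lambda(\omega,\cdot)\big)
 d\pi(\omega)-\nu(\lambda)\Big\}.
\end{gather*}
For orthogonal $x_r$, the quantity
$N^{-1}\sum_a\beta_a(Y_\tau+\sum_r\Delta_r)(u^a(\sigma))$ is a polynomial
in averages over the sites. Let $\mathcal E(\nu)$ be the same polynomial
in the corresponding averages under $\nu$, and set
\begin{equation}\label{E_P}
\cP(\pi)=\sup_\nu\big\{\psi(\mathrm{Law}_\nu\,\sigma)
 +\mathcal E(\nu)+\phi(\nu)\big\}.
\end{equation}
By Lemma \ref{L_TYP} below, $\cP$ extends by continuity to all profiles.
From now on $\cP=(\cP_1,\dots,\cP_n)$ collects these values for our $n$
systems.

\begin{theorem}\label{T_MAIN}
For any admissible systems $Z_1,\dots,Z_n$, the vector $\bF$ obeys an
{\sc ldp} on $\R^n$ at speed $N$, with good rate function
\begin{equation}\label{E_RATE}
I(\bff)=\lim_{y\to\infty}I_y(\bff)=\sup_yI_y(\bff),\qquad
I_y(\bff)=\inf_\pi\big\{J_y(\pi)+y\,|\cP(\pi)-\bff|_1\big\}.
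\end{equation}
The infimum is over profiles of any depth, and
\[
J_y(\pi)=\cD(\pi)-\cA_y(\pi)+y\sum_{j}\cP_j(\pi).
\]
\end{theorem}

The last term of $J_y$ is the contribution of the $-y$ replicas. To state
the consequences, call \emph{affine family} a family of admissible
systems with fixed $S$ and $u^a$, in which $\beta_a$ and $\psi$ are
affine functions of a parameter $t$ in an open convex set $T$. Write
$f_N(t)=N^{-1}\log Z(t)$. The main example is $t=(\beta,h)$ for Ising
spins.

\begin{corollary}
{\rm(i)} For admissible systems and all real $m_1,\dots,m_n$,
\[
\lim_{N\to\infty}\frac1N\log\E\,Z_1^{m_1}\cdots Z_n^{m_n}
=\sup_{\bff}\Big\{\sum_jm_jf_j-I(\bff)\Big\}.
\]
{\rm(ii)} For an affine family, the random function $f_N$ obeys an
{\sc ldp} in $C(T)$, with the topology of locally uniform convergence.
Its good rate function, also written $I$, is the supremum of
(\ref{E_RATE}) over finite subsets of $T$.

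\noindent
{\rm(iii)} An {\sc ldp} with a good rate function still holds if the sum
over $\sigma$ in some of the $Z_j$ is replaced by a maximum.
\end{corollary}

\begin{theorem}\label{T_THERMAL}
Consider an affine family on an interval $T$, and the thermal average
$M_N(t)=f_N'(t)$. For all but countably many $t\in T$, $M_N(t)$ obeys an
{\sc ldp} at speed $N$ with good rate function
\[
e\mapsto\inf\{I(f):\ e\in\partial f(t)\}.
\]
For these $t$ and all real $m,\epsilon$,
\begin{align}\nonumber
\lim_{N\to\infty}\frac1N\log\E\,Z(t)^me^{\epsilon NM_N(t)}
&=\lim_{y\to\infty}\lim_{N\to\infty}\frac1N\log
   \E\,Z(t+\epsilon/y)^yZ(t)^{m-y}\\
&=\sup_{f,\ e\in\partial f(t)}\{mf(t)+\epsilon e-I(f)\}.\label{E_TWO}
\end{align}
\end{theorem}

Here $\partial f$ is the subdifferential; $I$ is finite only on convex
functions. Taking $t=\beta$ gives the internal energy, up to sign, and
$t=h$ gives the magnetization.

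\medskip

We turn to the proofs. Constants $c,C$ may depend on $\xi$, the systems
and $y$, but not on $N$. For a polynomial $K$ of degree at most $P$ put
$\|K\|=N^{-1}\sup_{|u|\le\sqrt N}|K(u)|$. By restricting to planes and
using the equivalence of norms in finite dimension, we have
$|\nabla K|\le C\|K\|\sqrt N$ and $\|\nabla^2K\|_{\rm op}\le C\|K\|$ on
this ball, and each homogeneous part of $K$ has norm at most $C\|K\|$.
The Dudley and Borell inequalities give $\E\|H\|\le C$, and
\begin{equation}\label{E_NORM}
\Pb(\|H\|>s)\le e^{-cs^2N}\quad(s\ge C),\qquad |F_j|\le C(1+\|H\|).
\end{equation}
In particular $\bF$ is exponentially tight.

Call a random array an \emph{exploration} if, for each $r$, the entries
of $g_r$ are independent standard Gaussians, independent of
$\tau,x_1,g_1,\dots,g_{r-1},x_r$. The column $x_r$ may depend on all that
precedes it. Let $\cF_r$ be generated by the columns up to and including
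$g_r$.

\begin{lemma}\label{L_DEC}
For an exploration, $K=H_\omega-Y_\tau$ has the law of $H$ and is
independent of $\tau$. Moreover $K=\sum_{s\le r}\Delta_s+\cR_rK$, and
given $\cF_r$ the last term has the law of $\cR_rH'$.
\end{lemma}

\begin{proof}
Fix $u,u'$. Put $R=u\cdot u'/N$, $s_r=z_r(u)z_r(u')$ and
$\rho_r=s_1+\dots+s_r$. By rotation invariance, $\cR_rH'$ has covariance
$NL_r$, where
\begin{equation}\label{E_COV}
L_r=\xi(R)-\xi(\rho_r)-\xi'(\rho_r)(R-\rho_r).
\end{equation}
Given $x_1,\dots,x_r$, the covariance of $\Delta_r$ is
\[
N\sum_{\gamma\in\cI_r}w_\gamma^2s^\gamma
 \Big(R-\rho_r+\frac{s_r}{\gamma_r+1}\Big)=N(L_{r-1}-L_r).
\]
Here we used $\sum_{\cI_r}w_\gamma^2s^\gamma=\xi'(\rho_r)-\xi'(\rho_{r-1})$
and its integral in $s_r$. By backward induction on $r$, the tail
$\sum_{s>r}\Delta_s+\cR_kH'$ has, given $\cF_r$, the law of $\cR_rH'$.
The case $r=0$ is the first claim. The tail equals $\cR_rK$ because
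$\sum_{s\le r}\Delta_s$ has degree at most one in the coordinates
orthogonal to $x_1,\dots,x_r$.
\end{proof}

For a deterministic array with empirical law $\hat\pi$, let
$U_N(\hat\pi)=\E\,\bF(H_\omega)$, the average being over $H'$.

\begin{lemma}\label{L_TYP}
Fix $y$ and the depth. The function (\ref{E_P}) has a unique extension to
all profiles that is weakly continuous on sets with bounded second
moments. If, along any sequence $N\to\infty$, the empirical laws
$\hat\pi_N$ converge weakly to a profile $\pi$ and have bounded second
moments, then $U_N(\hat\pi_N)\to\cP(\pi)$.
\end{lemma}

We use the following form of the Parisi formula, due to H.-B. Chen
\cite[Theorem 1.1]{CHEN}. Let $\Xi$ be a polynomial with $\Xi(0)=0$ and
$\Xi(Q)=\Xi(Q^T)$. Assume that on the positive semidefinite cone it is
convex and increasing, with increasing gradient. Let $\mathcal H$ be a
centered Gaussian process with covariance
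$N\Xi(N^{-1}\sum_is_{\sigma_i}s_{\sigma_i'}^T)$. Then, for any
vector-valued $h$ and any Lipschitz $V$,
\begin{multline}\label{E_CHEN}
\lim_{N\to\infty}\frac1N\E\log\sum_\sigma\exp\Big(\mathcal H(\sigma)
 -\tfrac12\Var\mathcal H(\sigma)
 +NV\big(N^{-1}\textstyle\sum_ih(\sigma_i)\big)\Big)\\
=\sup_m\inf_{q,\lambda}
 \big\{\mathsf P_\Xi(q;s,\lambda\cdot h)-\lambda\cdot m+V(m)\big\}.
\end{multline}
(If $\sigma\mapsto s_\sigma$ is not injective, one appends coordinates on
which $\Xi$ does not depend.)

\begin{proof}
Consider one system. For two Gaussian processes on the same finite set,
interpolation shows that the values of $\E\log\sum e^X$ differ by at most
the largest difference of means plus the largest difference of
covariances. In our case the means and covariances, divided by $N$, are
continuous functions of finitely many site averages, as long as the Gram
matrix of the $x_r$ is near the identity. The averaged quantities are
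bounded, or are a bounded quantity times some $g_\gamma$. Also, a Hamming
ball of radius $\varepsilon N$ has $e^{o_\varepsilon(1)N}$ points.

Hence, under a bound on second moments, $U_N$ changes by
$o_\varepsilon(1)+o(1)$ if we alter, add or delete $\varepsilon N$ rows,
or move the $g_\gamma$ by $\varepsilon N$ in $\ell^1$. When the rows take
finitely many values, the same holds for the free energy restricted to
those $\sigma$ for which the pairs $(\omega_i,\sigma_i)$ have a given
empirical law $\nu$. This restricted free energy is also equicontinuous
in $\nu$.

Every profile is a weak limit of rational profiles with bounded second
moments, since orthonormality is a rational linear constraint. It is
therefore enough to prove the convergence when $\hat\pi_N=\pi$ is
rational; the continuity of $\cP$ then follows from the estimate above.
There are polynomially many empirical laws $\nu$. By Gaussian
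concentration and equicontinuity, it remains to show that for a fixed
rational $\nu$ the restricted free energy of the process
$\sum_a\beta_a\cR_kH'(u^a(\sigma))$ tends to $\phi(\nu)$, along multiples
of a common denominator $L$ of $\nu$.

By (\ref{E_COV}), on the configurations with empirical law $\nu$ this
process has covariance
$N\xi_\nu(N^{-1}\sum_is(\omega_i,\sigma_i)s(\omega_i,\sigma'_i)^T)$.
Extend it to all configurations by this formula. Group the sites into
$N/L$ identical blocks of $L$ rows, and regard each block as one spin in
$\R^{Ld}$. This is a model of the type (\ref{E_CHEN}), with
$\Xi(Q)=L\,\xi_\nu(L^{-1}\sum_lQ^{ll})$, where the $Q^{ll}$ are the
diagonal $d\times d$ blocks. The matrices
$(\beta_a\beta_b\xi^{(j)}(\rho_{ab}))_{a,b}$ are positive semidefinite,
so $\xi_\nu$ and its gradient are increasing, by the Schur product
theorem. Convexity follows from admissibility.

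Let $h$ count the pairs $(\omega,\sigma)$ of each kind in a block, and
take $V(m)=-\Lambda|m-L\nu|$ with $\Lambda\to\infty$. On the left of
(\ref{E_CHEN}) this imposes the law $\nu$, by equicontinuity. On the
right it imposes $m=L\nu$, since the infimum is upper semicontinuous in
$m$ and bounded above. Finally $\nabla\Xi$ is block diagonal, so the $L$
sites of a block see independent fields $\zeta$. The cascade average then
splits into a sum over these sites, by its usual recursive expression
\cite[Chapter 2]{PAN}. Dividing by $L$ and restoring the variance term
gives $\phi(\nu)$.
\end{proof}

We can now show that each profile produces rare samples at the stated
cost.

\begin{lemma}\label{L_LOW}
For every $y$, every profile $\pi$ and every $\delta>0$,
\[
\liminf_{N\to\infty}\frac1N\log\Pb\big(|\bF-\cP(\pi)|_\infty<\delta\big)
\ge-J_y(\pi).
\]
\end{lemma}

\begin{proof}
We may assume $\cD(\pi)<\infty$. Under $\mathbb Q$, let the rows be
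independent with law $\pi$. Under $\Pb_0$, let them be independent, with
$\tau$ and each $x_r$ drawn from the same conditional laws as under
$\pi$, but with each $g_r$ a fresh standard Gaussian. Under $\Pb_0$ the
array is an exploration, and $N^{-1}\log d\mathbb Q/d\Pb_0\to\cD(\pi)$ in
$\mathbb Q$-probability.

Let $\alpha$ be the law of $\tau$, and let $E$ be the event that
$|\mu_\tau-\alpha|\le N^{-1/3}$ and
$|\bF(H_\omega)-\cP(\pi)|_\infty<\delta$. By Lemma \ref{L_TYP} and
Gaussian concentration, $\mathbb Q(E)\to1$. Hence
$\Pb_0(E)\ge e^{-N\cD(\pi)-o(N)}$. Each column $\tau$ that contributes
has probability $e^{-N\Ent(\alpha)+o(N)}$. Lemma \ref{L_DEC} and
(\ref{E_PLANT}) now give
\[
\E\big[\bZ^y;\,|\bF-\cP(\pi)|_\infty<\delta\big]
\ge e^{N(\cA_y(\pi)-\cD(\pi))-o(N)} .
\]
On this event $\bZ^y\le\exp(Ny\sum_j(\cP_j(\pi)+\delta))$. This proves
the claim up to an error $ny\delta$. The error can be removed because the
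probability increases with $\delta$.
\end{proof}

The converse rests on the fact that there is no other way of lowering a
free energy at speed $N$. We start with configurations that feel no
effective field. Take a partition of the sites, and let $\Pi$ be the
orthogonal projection on the vectors that are constant on its cells. Let
$\cR$ be the remainder defined as $\cR_r$ was, with $\Pi$ in place of
$\Pi_r$. A \emph{class} $\cC\subset S^N$ is an orbit of the permutations
that preserve each cell. The vectors $\bar u^a=\Pi u^a(\sigma)$ are the
same for all $\sigma\in\cC$. Put
\[
X_\cC=\log\sum_{\sigma\in\cC}
 \exp\Big(\sum_a\beta_a\,\cR H(u^a(\sigma))\Big).
\]

\begin{lemma}\label{L_SUPER}
For every $\delta>0$ and all large $N$, uniformly in the partition and
the class,
\[
\Pb(X_\cC<\E X_\cC-\delta N)\le e^{-c\delta^2N\log N}.
\]
\end{lemma}

\begin{proof}
Paouris and Valettas \cite{PV} proved that a square-integrable convex
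function $X$ of a standard Gaussian vector satisfies
$\Pb(X<\E X-s\sqrt{\Var X})\le e^{-cs^2}$ for $s>1$, with $c$ universal.
It is thus enough to show that $\Var X_\cC\le CN/\log N$. We adapt
Chatterjee's argument for the {\sc sk} model \cite{CHA}.

Let $\varrho(\sigma,\sigma')$ be the covariance of the exponent in
$X_\cC$. By (\ref{E_COV}),
\[
|\varrho|\le C_1W,\qquad W(\sigma,\sigma')=\frac1N\sum_{a,b}
 \Big((u^a(\sigma)-\bar u^a)\cdot(u^b(\sigma')-\bar u^b)\Big)^2 .
\]
Under $\langle\cdot\rangle_t$, draw $\sigma$ and $\sigma'$ independently
from the Gibbs measures on $\cC$ for the couplings $G$ and
$G^t=tG+\sqrt{1-t^2}\,G'$, where $G'$ is an independent copy of $G$.

Under $\E\langle\cdot\rangle_0$ the two configurations are independent
and uniform on $\cC$, by symmetry. Each scalar product in $W$ is then
centered. By Azuma's inequality for random permutations, it is
sub-Gaussian with variance proxy $CN$. So
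$\E\langle e^{\lambda W}\rangle_0\le2$ for some $\lambda>0$ depending
only on the system. For $s\ge0$, Gaussian integration by parts gives
\[
\frac d{dt}\E\langle e^{sW}\rangle_t
=\E\big\langle e^{sW_{11}}
 (\varrho_{11}-\varrho_{12}-\varrho_{21}+\varrho_{22})\big\rangle_t
\le4C_1\E\langle We^{sW}\rangle_t .
\]
The indices refer to replicas of $\sigma$ and of $\sigma'$, and the last
step is H\"older's inequality applied to each term of the exponential
series. Therefore $\E\langle e^{(\lambda-4C_1t)W}\rangle_t\le2$ as long
as $4C_1t\le\lambda$. At $t_0=\min(1/2,\lambda/8C_1)$ we obtain
$\E\langle\varrho\rangle_{t_0}\le C$.

The Hermite expansion of $X_\cC$ gives numbers $b_l\ge0$ with
\[
\E\langle\varrho\rangle_t=\E\,\nabla X_\cC(G)\cdot\nabla X_\cC(G^t)
=\sum_{l\ge0}b_lt^l,\qquad \Var X_\cC=\sum_{l\ge0}\frac{b_l}{l+1}.
\]
Since $\sum_lb_l\le CN$, we have $\Var X_\cC\le Ct_0^{-l}+CN/l$ for every
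$l\ge1$. Take $l$ to be a small multiple of $\log N$.
\end{proof}

The next lemma is the central step. It says that a bounded number of
columns accounts for every lower deviation. Its role is that of the
regularity lemma in the large deviations of dense random graphs
\cite{CV}. The idea of expanding around a center at which the remaining
free energy concentrates strongly comes from the generalized {\sc tap}
theory \cite{CPS}.

\begin{lemma}\label{L_REG}
Fix $y$, $\delta>0$ and $K>0$. There are integers $k_1<\dots<k_M$ and a
constant $K_0$ with the following property. For all large $N$ divisible
by $k_M$ and every $\tau\in A^N$, there is an exploration of depth $k_M$,
with orthogonal columns $x_r$, such that with probability at least
$1-e^{-KN}$ all $|g_\gamma|\le K_0\sqrt N$ and, for some $i\le M$,
\[
\E\big[F_j(H_\omega)\mid\cF_{k_i}\big]\le F_j(H_\omega)+\delta
\qquad\text{for all }j\le n .
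\]
\end{lemma}

\begin{proof}
We first note how to make a vector $g$ nearly constant on cells of equal
size. Sort the entries of $g$ in a cell of size $N'$ and cut them into
$b\ge4$ equal consecutive blocks. Let $g'$ be the restriction of $g$ to
the cell. The two extreme blocks have total $\ell^1$ norm at most
$2\sqrt{N'/b}\,|g'|$. On the other blocks the entries are bounded by
$\sqrt{b/N'}\,|g'|$, so their oscillations add up to at most twice that.
Summing over the cells, $g$ is within $4\sqrt{N/b}\,|g|$ in $\ell^1$ of a
vector that is constant on the blocks. Hence
$|g-\Pi g|_1\le8\sqrt{N/b}\,|g|$ for the new partition and for all its
refinements.

\emph{The exploration.} Fix $\eta>0$. We build nested partitions, the one
at level $\ell$ having $k(\ell)$ equal cells, where $k(\ell)$ is a power
of two and $k(0)=1$. Label the cells by binary strings, each extending
the label of its parent. The columns $x_1,\dots,x_{k(\ell)}$ are the
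Walsh characters of these labels. They are orthogonal, take the values
$\pm1$, extend the list of the previous level, and span the vectors that
are constant on cells. We write $\Pi^\ell,\cR^\ell,\cF^\ell$ for
$\Pi_{k(\ell)},\cR_{k(\ell)},\cF_{k(\ell)}$.

Once $g_1,\dots,g_{k(\ell)}$ are drawn, we apply the cutting procedure to
each $v^b(\tau)$ and each $g_\gamma$ drawn so far, until
\begin{equation}\label{E_CUT}
|v^b-\Pi^{\ell+1}v^b|_1\le\eta N,\qquad
\sum_\gamma w_\gamma|g_\gamma-\Pi^{\ell+1}g_\gamma|_1
 \le\eta\sqrt N\max_\gamma|g_\gamma| .
\end{equation}
This can be done with a number of cells $k(\ell+1)$ that depends neither
on $N$ nor on the data. By Lemma \ref{L_DEC} we may write
$H_\omega=H+Y_\tau$. Put
$\kappa_\ell=1+\|H\|+\max_\gamma|g_\gamma|/\sqrt N$, the maximum being
over the columns drawn up to level $\ell$. The polynomial $H-\cR^\ell H$
is $\cF^\ell$-measurable and has norm at most $C\|H\|$. So Lemma
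\ref{L_DEC} gives $\E[\kappa_\ell\mid\cF^\ell]\le C\kappa_\ell$. In this
proof $c$ and $C$ do not depend on $\eta$ or on the level.

\emph{Flat classes.} Call a class at level $\ell\ge1$ \emph{flat} if
$|\Pi^\ell u^a-\Pi^{\ell-1}u^a|\le\eta\sqrt N$ for all $a$. Let
$u=u^a(\sigma)$ for $\sigma$ in such a class, and let
$\bar u=\Pi^\ell u$. Then
\[
H_\omega(u)-H_\omega(\bar u)-\cR^\ell H(u)
=\nabla H(\bar u)\cdot(u-\bar u)+Y_\tau(u)-Y_\tau(\bar u).
\]
By (\ref{E_CUT}), $|Y_\tau(u)-Y_\tau(\bar u)|\le C\eta N$. By flatness,
replacing $\nabla H(\bar u)$ with $\nabla H(\Pi^{\ell-1}u)$ costs at most
$C\eta N\|H\|$. By Lemma \ref{L_DEC},
\[
\nabla H(\Pi^{\ell-1}u)\cdot(u-\bar u)
=\sum_{r\le k(\ell-1)}\sum_{\gamma\in\cI_r}
 w_\gamma z(u)^\gamma\,(g_\gamma-\Pi^\ell g_\gamma)\cdot u ,
\]
which is controlled by (\ref{E_CUT}) because $|z_r(u)|\le1$ and
$|u|_\infty\le1$. Hence the part $Z_\cC$ of the partition function of
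$H_\omega$ that comes from a flat class satisfies
\begin{equation}\label{E_FLAT}
|\log Z_\cC-h_\cC-X_\cC|\le C\eta\kappa_\ell N,\qquad
h_\cC=\sum_a\beta_aH_\omega(\bar u^a)+N\psi(\mu_\sigma).
\end{equation}
The number $h_\cC$ is $\cF^\ell$-measurable. Put
$e_\cC=\E[X_\cC\mid\cF^\ell]$. Given $\cF^\ell$, the variable $X_\cC$ has
the law considered in Lemma \ref{L_SUPER}, by Lemma \ref{L_DEC}.

\emph{Windows.} Choose an integer $L>\max_jd_j/\eta^2$. The $i$-th window
consists of the levels $(i-1)L<\ell\le iL$, for $i\le M$, and we set
$k_i=k(iL)$. The increments $\Pi^\ell u^a-\Pi^{\ell-1}u^a$ are orthogonal
and $|u^a|^2\le N$. So in each window every configuration belongs to at
least one flat class. The total number of classes is polynomial in $N$.

Let $T_{ij}$ be the maximum of $h_\cC+e_\cC$ over the flat classes of
system $j$ in window $i$. It is $\cF^{iL}$-measurable. Let $B_i$ be the
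maximum of $(X_\cC-e_\cC)_+$ over all classes of all systems in that
window. By (\ref{E_FLAT}),
\[
NF_j(H_\omega)\le T_{ij}+B_i+C\eta\kappa_{iL}N+O(\log N),
\]
and therefore
\begin{equation}\label{E_UP}
N\E[F_j(H_\omega)\mid\cF^{iL}]
\le T_{ij}+\E[B_i\mid\cF^{iL}]+C\eta\kappa_{iL}N+O(\log N).
\end{equation}
In the other direction, Lemma \ref{L_SUPER} and (\ref{E_FLAT}) show that,
outside an event of superexponentially small probability,
\begin{equation}\label{E_DOWN}
NF_j(H_\omega)\ge T_{ij}-\delta N/4-C\eta\kappa_{iL}N
\qquad\text{for all }i,j .
\end{equation}

Call window $i$ \emph{bad} if $\E[B_i\mid\cF^{iL}]>\delta N/4$. Each
$X_\cC$ is conditionally a $C\sqrt N$-Lipschitz function of standard
Gaussians. So for $\theta>0$, by Jensen's inequality,
\[
\E\big[e^{\theta\E[B_i\mid\cF^{iL}]}\,\big|\,\cF^{(i-1)L}\big]
\le\E\big[e^{\theta B_i}\,\big|\,\cF^{(i-1)L}\big]
\le N^{O(1)}e^{C\theta^2N}.
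\]
Thus, whatever happened in the earlier windows, window $i$ is bad with
conditional probability at most $e^{-c\delta^2N}$ for large $N$. All $M$
windows are bad with probability at most $e^{-cM\delta^2N}$.

It remains to choose the constants. By (\ref{E_NORM}), take $K_0$ such
that $\Pb(\kappa_\ell>K_0)\le e^{-2KN}$ for every fixed $\eta,\ell$ and
large $N$. Then take $\eta$ with $C\eta K_0\le\delta/8$, then $L$ as
above, and finally $M$ with $cM\delta^2\ge2K$. In a window that is not
bad, (\ref{E_UP}) and (\ref{E_DOWN}) give the claim.
\end{proof}

\begin{lemma}\label{L_UPP}
For every $y$ and every $\bff\in\R^n$,
\[
\lim_{\delta\to0}\limsup_{N\to\infty}\frac1N
 \log\Pb(|\bF-\bff|_\infty<\delta)\le-I_y(\bff).
\]
\end{lemma}

\begin{proof}
Fix $\delta$ and $K$, and apply Lemma \ref{L_REG}. Deleting a bounded
number of sites, and rescaling the homogeneous parts of $H$ accordingly,
changes $\bF$ by $o(1)(1+\|H\|)$. By (\ref{E_NORM}) we may therefore
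assume that $k_M$ divides $N$, at the price of halving $\delta$ on the
left. Reading inequalities between vectors coordinatewise, we get from
(\ref{E_PLANT})
\begin{multline}\label{E_MARKOV}
\Pb(|\bF-\bff|_\infty<\delta)
\le e^{-Ny\sum_j(f_j-\delta)}\,\E[\bZ^y;\,\bF\le\bff+\delta]\\
\le N^{O(1)}\max_\tau e^{N[\cA_y(\mu_\tau)-y\sum_j(f_j-\delta)]}\,
 \Pb\big(\bF(H+Y_\tau)\le\bff+\delta\big).
\end{multline}
Realize $H+Y_\tau$ by the exploration of Lemma \ref{L_REG}, and let
$\hat\pi_i$ be the empirical law of its rows cut at depth $k_i$. The
conditional expectation in that lemma is $U_N(\hat\pi_i)$. So, up to
probability $e^{-KN}$, the last event in (\ref{E_MARKOV}) implies that
for some $i$
\[
\hat\pi_i\in\mathcal K_i\quad\text{and}\quad
U_N(\hat\pi_i)\le\bff+2\delta .
\]
Here $\mathcal K_i$ is the weakly compact set of profiles of depth $k_i$
with all $\pi(g_\gamma^2)\le K_0^2$.

Let $\pi\in\mathcal K_i$. By the Donsker--Varadhan formula there are
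bounded continuous functions $\varphi_r(\tau,x_1,\dots,x_r,g_r)$ with
\[
\int e^{\varphi_r}d\Gamma_r(g_r)\equiv1,\qquad
\sum_r\pi(\varphi_r)>\min(\cD(\pi)-\delta,K).
\]
Indeed, by Jensen's inequality, subtracting
$\log\int e^{\varphi_r}d\Gamma_r$ from a test function does not decrease
its value in that formula. For any exploration,
$\E\exp(N\sum_r\hat\pi_i(\varphi_r))=1$. Using Markov's inequality and
Lemma \ref{L_TYP}, we find a neighborhood $O$ of $\pi$ in $\mathcal K_i$
such that, for large $N$ and all $\tau$,
\[
\Pb(\hat\pi_i\in O)\le e^{-N\min(\cD(\pi)-\delta,K)},
\]
and such that $|U_N-\cP(\pi)|_\infty\le\delta$ and
$\cA_y\le\cA_y(\pi)+\delta$ on $O$.

Cover each $\mathcal K_i$ by finitely many of these neighborhoods, and
then let $K\to\infty$. The exponential rate is at most
\[
(ny+2)\delta+\sup\Big\{\cA_y(\pi)-\cD(\pi)-y\sum_jf_j:\
 \cP(\pi)\le\bff+3\delta\Big\}.
\]
The expression in braces equals $-J_y(\pi)+y\sum_j(\cP_j(\pi)-f_j)$.
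Since $s\le6\delta-|s|$ whenever $s\le3\delta$, the rate is at most
$(7ny+2)\delta-I_y(\bff)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T_MAIN}]
Let $-I^-(\bff)$ be the left side in Lemma \ref{L_UPP}, and let
$-I^+(\bff)$ be the same quantity with $\liminf$ in place of $\limsup$.
Then $\sup_yI_y\le I^-\le I^+$. The function $I^+$ is nonnegative and
lower semicontinuous, and Lemma \ref{L_LOW} says that
$I^+(\cP(\pi))\le J_y(\pi)$. Hence
\[
I_y(\bff)\ge\inf_{\bff'}\big\{I^+(\bff')+y|\bff'-\bff|_1\big\}
\longrightarrow I^+(\bff)\qquad(y\to\infty).
\]
So $I^-=I^+=\lim_yI_y=\sup_yI_y$. This gives the weak {\sc ldp}
\cite[Theorem 4.1.11]{DZ}. Exponential tightness gives the full one, with
a good rate function.
\end{proof}

\begin{proof}[Proof of the Corollary]
Part (i) is Varadhan's lemma, whose moment condition follows from
(\ref{E_NORM}). For (ii), the Dawson--G\"artner theorem gives the
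{\sc ldp} for pointwise convergence. On compact subsets of $T$, both
$f_N$ and its Lipschitz constant are bounded by $C(1+\|H\|)$. So $f_N$ is
exponentially tight in $C(T)$, and the {\sc ldp} holds there
\cite[Corollary 4.2.6]{DZ}. For (iii), multiply $\beta_a$ and $\psi$ by
$b$. The resulting $F/b$ differs from the maximum of the exponent divided
by $N$ by at most $b^{-1}\log|S|$. Apply \cite[Theorem 4.2.16]{DZ} and
exponential tightness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T_THERMAL}]
By (\ref{E_NORM}) and the lower bound of the {\sc ldp}, any $f$ with
$I(f)<\infty$ is convex. Moreover, on compact subsets of $T$, both $f$
and its Lipschitz constant are at most $C(1+\sqrt{I(f)})$.

We first define the exceptional set. For rational $r,e'$ and a rational
open interval $O$, let $B$ be the set of $s\in T$ for which some $f_s$
satisfies
\[
I(f_s)<r,\qquad f_s(s)\in O,\qquad f_s'(s+)>e' .
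\]
For $s\in B$ choose $\eta_s>0$ such that $f_s$ stays in $O$ on
$(s,s+\eta_s)$, and let $B^\circ$ be the union of these intervals. The
intervals attached to distinct points of $B\setminus B^\circ$ are
disjoint, so $B\setminus B^\circ$ is countable. We remove all these sets,
together with their mirror images, defined with $f_s'(s-)<e'$ and
intervals to the left of $s$.

Let $t$ be a remaining point, $I(f)<\infty$, $e\in\partial f(t)$ and
$\delta>0$. Take $r>I(f)$, $e'\in(e-\delta,e)$, and $O\ni f(t)$ of length
less than $\delta$. Then $t\in B$, hence $t\in B^\circ$. So for some
$s<t$ the open set
\[
\big\{\tilde f:\ \tilde f(t)\in O,\ \
 \tilde f(t)-\tilde f(s)>e'(t-s)\big\}
\]
contains a function of rate less than $r$. If $f_N$ lies in this set,
then $M_N(t)>e'$ by convexity. Letting $r\downarrow I(f)$, and arguing in
the same way on the other side, we get for both signs
\begin{equation}\label{E_SIDE}
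\liminf_{N\to\infty}\frac1N\log
\Pb\big(|f_N(t)-f(t)|<\delta,\ \pm(M_N(t)-e)>-\delta\big)\ge-I(f).
\end{equation}

Next we bound $p=\Pb(|M_N-e|\le2\delta)$ from below, where $M_N=M_N(t)$.
Suppose $p<1/4$ and, say, $\Pb(M_N\le e)\ge1/2$; the other case is
symmetric. Let $\chi$ be the function of $M_N$ that is $0$ below
$e-2\delta$, is $1$ above $e-\delta$, and is linear in between. The
gradient of $M_N$ in the couplings has norm at most
$C\sqrt N(1+\|H\|)$. The Gaussian Poincar\'e inequality, together with
(\ref{E_NORM}) for $s\ge N$, gives
\[
\tfrac14\Pb(M_N>e-\delta)\le\Var\chi
\le C\delta^{-2}\big(N^3p+e^{-cN^3}\big).
\]
With (\ref{E_SIDE}) this is the lower bound of the {\sc ldp}. The upper
bound follows from the Corollary, because for closed $E\subset\R$ the set
of convex $f$ with $\partial f(t)\cap E\ne\emptyset$ is closed. The rate
function is good because the subdifferential has a closed graph and is
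bounded on the level sets of $I$.

Finally we prove (\ref{E_TWO}). By Varadhan's lemma, the inner limit in
its middle member is $\sup_fG_y(f)$, where
\[
G_y(f)=mf(t)+y\big(f(t+\epsilon/y)-f(t)\big)-I(f).
\]
These functions have compact superlevel sets, by the growth bound above.
By convexity they decrease, as $y\to\infty$, to
$mf(t)+\max_{e\in\partial f(t)}\epsilon e-I(f)$. Their suprema therefore
converge to the last member of (\ref{E_TWO}). Convexity also gives
$e^{\epsilon NM_N}\le(Z(t+\epsilon/y)/Z(t))^y$, which bounds the first
member from above by the same quantity. The matching lower bound is
(\ref{E_SIDE}), with the sign of $\epsilon$.
\end{proof}

\medskip

We close with two observations on the Ising {\sc sk} model, written as
$H(u)=u\cdot Wu/2$ with $W$ symmetric. Adding $\theta/N$ to all entries
of $W$ costs $\theta^2N/4$ in relative entropy, and for large $\theta$ it
makes the sample a ferromagnet. So there are functions $h\mapsto f(h)$ of
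finite rate with a kink at $h=0$, whereas the magnetization at $h=0$
vanishes in every sample. The exceptional set in Theorem \ref{T_THERMAL}
therefore cannot be dispensed with.

Secondly, $I$ need not be convex, even for one system. Take $h=0$ and
$0<\beta\le1/8$, so that the typical free energy is
$f_0=\log2+\beta^2/4$. Outside an event of probability $e^{-c_0N}$ we
have $\|W\|_{\rm op}\le3$. The spectrum of $\beta W$ then has width at
most $3/4$, and the Poincar\'e inequality of \cite{EKZ} gives
$\|\langle\sigma\sigma^T\rangle\|_{\rm op}\le4$. The gradient of $\log Z$
in the couplings thus has norm at most $1$. By convexity, such a sample
in which $\log Z$ exceeds its median by $\delta N$ lies at distance at
least $\delta N$ from a set of Gaussian measure $1/2$. This has
probability at most $e^{-\delta^2N^2/2}$. Hence $I(f_0)=0$ and
$I(f)\ge c_0$ for all $f>f_0$, while the ferromagnetic samples make $I$
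finite at some $f>f_0$. The Legendre transform of
$\lim N^{-1}\log\E Z^m$, even over all real $m$, gives only the convex
hull of this function. The two-group limit (\ref{E_RATE}) gives the
function itself.

\subsection*{Acknowledgments}
The question comes from \cite{PP}, and the reading (\ref{E_BASIC}) of the
two-group limit from \cite{RIZ}. The use of Gaussian convexity together
with superconcentration to bound the lower tail of the zero-field
{\sc sk} free energy appears in \cite{WKC}.

\end{document}
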